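# A nearly optimal quantum algorithm for iterations with adaptive expectation values

Claude

*Autonomous unpublished manuscript*

## Abstract

Many iterative algorithms must estimate an expectation value before each step. The quantum A-optimal projection algorithm of Pan *et al*. does this by amplitude estimation, so $s$ steps at precision $\epsilon$ take about $s/\epsilon$ state preparations and $s^2/\epsilon$ evaluations of the update rule. We determine how far these costs can be reduced in the worst case, for additive error, success probability $9/10$, and up to powers of $\log(1/\epsilon)$. We estimate $s$ adaptively chosen, possibly noncommuting, bounded observables from $\tilde O(\sqrt s/\epsilon+1/\epsilon^2)$ copies of a state of any dimension, improving the bound $O(\sqrt s/\epsilon^2)$ for online shadow tomography. The circuit has polynomial size when the observables are block-encoded. Given a state-preparation unitary and its inverse, the optimal number of queries is $R=\min\{s/\epsilon,\sqrt s/\epsilon+1/\epsilon^2\}$. For iterations on computational-basis data whose black-box updates are revealed online, the optimal number of update calls is $sR$. If $s\le1/\epsilon^2$, this remains true when the whole rule can be queried from the start. Thus the cost $s^2/\epsilon$ is unavoidable for general rules when $s\le 1/\epsilon$, and can be reduced for longer iterations.

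## I. Introduction

Iteration is a basic tool in machine learning and a recurring difficulty for quantum algorithms. A step often depends on a global statistic of the data, such as a normalization constant. Measuring this statistic disturbs the state, and its value determines what must be measured next.

A-optimal projection (AOP) is an example. Pan *et al*. [1] showed that the quantum algorithm of Duan *et al*. [2] has cost exponential in the number $s$ of iterations. They reduced the dependence to $s^2$ by storing the iterate in the computational basis and finding each normalization by amplitude estimation [3]. They also suggested carrying this idea over to other iterative algorithms. This leads to a general question: what is the least cost of $s$ estimates when each one determines the next?

If the observables are known in advance, about $\sqrt s/\epsilon$ queries to a state-preparation unitary suffice [4], as does a number of copies polylogarithmic in $s$ [5]. An iteration does not supply them in advance. The adaptive problem is called online shadow tomography [6]. The best dimension-free copy bound we know of is $O(\sqrt s/\epsilon^2)$, due to Chen, O'Donnell, Pelecanos and Wright [7].

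For diagonal observables this is classical adaptive data analysis, where differential privacy gives about $\sqrt s/\epsilon^2$ samples [8, 9]. That rate is optimal for algorithms that must also match the empirical means [10]. Without this requirement, fingerprinting gives a lower bound of about $\sqrt s/\epsilon$ [11]. Lyu recently obtained about $\sqrt s/\epsilon+\epsilon^{-4}$ classical samples, as quoted in [12], and the optimal classical rate is taken up in [13]. We claim no priority for the diagonal case of our upper bound. Fingerprinting has also been applied to copies of quantum states [14], but a bound on copies does not by itself give the same bound on coherent queries.

In this paper we reach $\tilde O(\sqrt s/\epsilon+1/\epsilon^2)$ copies for arbitrary observables, with a circuit of polynomial size. We also prove matching lower bounds for coherent queries, both to the state preparation and to the update rule. We take from [7] the excitation count (which goes back to Pickl [15]), the cosine pointer and the use of soft threshold tests. Their analysis keeps the fraction of disturbed copies of order $\epsilon^2$. We allow much more disturbance and learn a correction to the observables. The main new ingredients are a family of matrix Riccati recursions that keeps the corrections bounded, and an energy function that decreases at every correction.

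Sec. II gives the models and results. Sec. III presents the algorithm, and Sec. IV proves its optimality. Secs. V and VI contain the discussion and conclusion. The lemmas are proved in the appendices.

## II. Review of the problem and statement of the results

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $\tilde O,\tilde\Theta$ hide powers of $\log(1/\epsilon)$ only. Query bounds hold on every execution. Numbers in queries and answers have finite, sufficiently fine precision.

### A. The AOP iteration and particle iterations

The iteration in [1] acts on $k$ singular values by
$$c^{(t)}\beta_j^{(t)}=\beta_j^{(t-1)}+\frac{\lambda_2}{\sigma_j^2\beta_j^{(t-1)}},\qquad \sum_j(\beta_j^{(t)})^2=1 .$$
Different indices interact only through $(c^{(t)})^2/k$, which is an average over $j$. Estimating this average to precision $\epsilon$ reruns the first $t$ updates about $1/\epsilon$ times.

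The same method applies to any *particle iteration*. There are $N$ particles with known initial states $x_0(i)$ in a finite set. Step $t$ computes
$$(x_t(i),v_t(i))=\Phi_t(x_{t-1}(i);a_1,\dots,a_{t-1}),\qquad v_t(i)\in[-1,1].$$
With probability at least $9/10$, the algorithm must output $a_1,\dots,a_s$ such that $|a_t-\frac1N\sum_iv_t(i)|\le\epsilon$ for all $t$. We count calls to the maps $\Phi_t$, which may be made in superposition, in two models.

* In the *online* model, a possibly randomized classical opponent supplies the black box for step $t$ after $a_{t-1}$ has been output. Earlier boxes remain available.
* In the *fixed-rule* model, one black box can be queried from the start at any step, particle state and list of earlier answers.

### B. Adaptive estimation of observables

Let $\rho$ be an unknown finite-dimensional state. In round $t$, a classical analyst supplies a Hermitian $A_t$ with $\|A_t\|\le1$. The analyst may know $\rho$ and all earlier answers. The algorithm returns $a_t$ before seeing $A_{t+1}$. It *solves adaptive estimation* if, for every state and analyst, with probability at least $9/10$,
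$$|a_t-\operatorname{tr}\rho A_t|\le\epsilon\qquad(t=1,\dots,s).$$

### C. Complexity of the two problems

**Theorem 1.** For $s\ge1$ and $0<\epsilon\le1/2$, adaptive estimation can be solved with
$$O\!\left(\Big(\frac{\sqrt s}{\epsilon}+\frac1{\epsilon^2}\Big)\log^6\frac1\epsilon\right)$$
copies of $\rho$. Suppose that each $A_t$ is given by an exact block-encoding with normalization one and at most $b$ ancillas, whose controlled version and inverse remain available in later rounds. Then the algorithm uses $\operatorname{poly}(s,1/\epsilon,b)$ gates and calls to these block-encodings.

Put
$$R(s,\epsilon)=\min\Big\{\frac s\epsilon,\ \frac{\sqrt s}\epsilon+\frac1{\epsilon^2}\Big\}.$$
In the next two theorems, $\epsilon$ is below an absolute constant. Complexities are worst-case over dimensions, populations and rules.

**Theorem 2.** Given a unitary that prepares a purification of $\rho$, with its inverse and controlled versions, adaptive estimation requires $\Omega(R)$ queries, and $\tilde O(R)$ suffice.

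**Theorem 3.** Let $s\ge2$. In both models, a particle iteration can be run with $\tilde O(sR)$ calls. The online model requires $\Omega(sR)$ calls. If $s\le1/\epsilon^2$, the fixed-rule model requires $\Omega(sR/\log(1/\epsilon))$ calls.

TABLE I. Optimal costs, up to powers of $\log(1/\epsilon)$.

| Range | Copies | State-preparation queries | Online update calls |
|---|---|---|---|
| $s\le1/\epsilon$ | $1/\epsilon^2$ | $s/\epsilon$ | $s^2/\epsilon$ |
| $1/\epsilon\le s\le1/\epsilon^2$ | $1/\epsilon^2$ | $1/\epsilon^2$ | $s/\epsilon^2$ |
| $s\ge1/\epsilon^2$ | $\sqrt s/\epsilon$ | $\sqrt s/\epsilon$ | $s^{3/2}/\epsilon$ |

## III. An improved algorithm for adaptive estimation

The copies are divided into a chain of blocks. The first block proposes an answer, and each block is compared with the next. When two blocks disagree, both adjust their estimators. With high probability the disturbance barely reaches the last block, which therefore certifies the answer.

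### A. The algorithm

Let $c\le1/2$ be a small constant, fixed in Sec. III B. Let $L\ge2$ be the least integer with $2^L\ge16(L+1)^2/(c\epsilon^2)$, so that $L=O(\log(1/\epsilon))$. Set
$$\alpha=\frac{\epsilon}{L+1},\quad \eta=c\alpha,\quad K=\Big\lceil\frac4{\eta\alpha}\Big\rceil,\quad \omega=\frac2\alpha\ln(1+\pi2^{L-1}),\quad n=\big\lceil C_0\,\omega\sqrt{L(s+K)}\big\rceil,$$
where $C_0$ is a large constant. There are $L$ blocks. Each has registers $0,\dots,L$, and each register holds $n$ copies. For a single-copy operator $B$, let $\overline B^{(i)}$ be its average over the copies in register $i$.

*Memory of a block.* Each block keeps descriptions of Hermitian matrices $Y_0,\dots,Y_{L-1}$ and $G$, all initially zero. Define
$$\mathcal M_\nu(Y,F)=\gamma F+\gamma^2Y(I+\gamma FY)^{-1},\qquad \gamma=1-\nu^2. \tag{1}$$
To *update the block by* a Hermitian $F$ with $\|F\|\le\eta$ means to set
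$$Y_i\leftarrow\mathcal M_{2^{-i}\eta}(Y_i,2^{-i}F),\qquad G\leftarrow G+F .$$
Each $Y_i$ remains a Hermitian contraction (Appendix A). A block is updated at most $K$ times, so $\|G\|\le K\eta\le2^L$.

*Estimator of a block.* Put $T_{-1}=0$, $T_i=2^iY_i$ for $0\le i<L$, and $T_L=G$. For $0\le i\le L$ and an observable $A$, define
$$Z_i=\frac{T_i-T_{i-1}}{2^{i+1}},\qquad g_i=Y_{i-1}AY_{i-1}-Y_iAY_i,\qquad B_i=g_i+Z_ig_i+g_iZ_i .$$
In the formula for $g_i$ we use $Y_{-1}=I$ and $Y_L=0$. Then $\sum_ig_i=A$, $\|Z_i\|\le1$, $\|g_i\|\le2$ and $\|B_i\|\le6$. The estimator is
$$E(A)=\sum_{i=0}^L\overline{B_i}^{(i)} .$$
For a block that has never been updated, $E(A)=\overline A^{(0)}$. We write $E_j(A)$ for the estimator of block $j$.

*Measurements.* Real functions $f_a$ with $\sum_af_a^2=1$ define a measurement of a Hermitian $X$, with Kraus operators $f_a(X)$. A *reading* has outcomes $a\in\alpha\mathbb Z$ and functions
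$$f_a(x)=\cos\frac{\pi(x-a)}{2\alpha}\;\mathbf 1_{|x-a|\le\alpha}.$$
A *test* has outcomes $0,+,-$ and functions $f_0=\cos\theta$ and $f_\pm=\mathbf 1_{\pm x>0}\sin\theta$, where
$$\theta(x)=\min\Big\{\frac\pi2,\ 2^{-L}\big(e^{\omega(|x|-\alpha/2)_+}-1\big)\Big\}.$$
After outcome $0$, the state lies in the spectral subspace $|X|\le\alpha$. After outcome $\pm$, called an *alarm*, it lies in the subspace $\pm X\ge\alpha/2$.

Each new observable $A$ is processed as follows.

1. *Reading.* Read $E_1(A)$, obtaining $a$.
2. *Comparison.* For $j=1,\dots,L-1$, test $E_j(A)-E_{j+1}(A)$. At the first alarm, go to step 3. If there is none, go to step 4.
3. *Correction.* If test $j$ gave $\pm$, update block $j$ by $\mp\eta A$ and block $j+1$ by $\pm\eta A/2$. Abort if this is the $K$th alarm of the whole run. Otherwise return to step 1.
4. *Output.* Return $a$.

### B. Correctness and complexity

For the analysis, purify every copy to a vector $\psi$. The algorithm does not act on the purifying systems. Put $Q=I-|\psi\rangle\langle\psi|$, and define the energy of a block by
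$$H=\sum_{i=0}^L2^{i+1}\,\overline{h(Z_i)}^{(i)},\qquad h(Z)=8Q+Z+Z^2-\langle\psi|Z|\psi\rangle .$$
The following two lemmas are proved in Appendix A.

**Lemma 1.** For every Hermitian contraction $Z$, we have $h(Z)\succeq\frac14(Q+\|Z\psi\|^2)$. In particular, $H\succeq0$. An update by $\lambda A$, with $|\lambda|\le\eta$, changes $H$ to $H'$ with
$$\big\|H'-H-\lambda\big(E(A)-\operatorname{tr}\rho A\big)\big\|\le C_1\eta^2,$$
where $C_1$ is an absolute constant and $E(A)$ is the estimator before the update.

**Lemma 2.** Let $X$ be $E_1(A)$ or $E_j(A)-E_{j+1}(A)$, and let $H$ be the energy of a block on which $X$ acts. Let $\Lambda(x)$ be the Lipschitz constant of the Euclidean vector $(f_a)_a$ on $[x-12/n,x+12/n]$. Then
$$\sum_af_a(X)Hf_a(X)-H\preceq\frac C{n^2}\Big(\Lambda(X)^2+\|\Lambda\|_\infty^2\,H\Big).$$

*Proof of Theorem 1.* Let $e\ge0$ be the expectation of $\sum_{j=1}^L2^jH_j$ in the current state, conditional on the full classical history. Initially $e=0$. We follow its change through one measurement and any resulting correction.

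For a reading, $\Lambda\le\pi/(2\alpha)$. For a test, $\ln(\theta+2^{-L})$ is $\omega$-Lipschitz and $n\ge12\omega$, so
$$\Lambda(x)^2\le C\omega^2\big(\sin^2\theta(x)+4^{-L}\big).$$
Hence Lemma 2 gives a number $\tau=C\omega^2/n^2$ with the following properties. A reading increases $e$ in expectation by at most $\tau(e+1)$. If test $j$ has alarm probability $p$, it increases $e$ in expectation by at most
$$\tau(e+1+2^jp) \tag{2}$$
before the correction.

Suppose test $j$ gives $\pm$, and put $X=E_j(A)-E_{j+1}(A)$. Apply Lemma 1 to both blocks. The terms containing $\operatorname{tr}\rho A$ cancel, because block $j+1$ has twice the weight and takes half the step in the opposite direction. The correction therefore changes $e$ by at most
$$2^j\big(\mp\eta\langle X\rangle+3C_1\eta^2\big)\le-2^j\eta\alpha/4 . \tag{3}$$
Here we used $\pm\langle X\rangle\ge\alpha/2$ and chose $c\le1/(12C_1)$.

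The run contains at most $M=L(s+K)$ measurements. Choose $C_0$ so that $\tau M\le1/200$. This also gives $\tau\le\eta\alpha/8$. Define
$$V=e+\frac{\eta\alpha}8\sum_{\text{alarms so far}}2^{j},$$
where $j$ is the test at which the alarm occurred. By (2) and (3), each measurement together with its correction satisfies
$$\mathbb E[V'\mid\text{history}]\le(1+\tau)V+\tau .$$
Freeze $V$ when the run ends or when $V$ first becomes at least $1$. The inequality still holds, so the final expectation is at most $(1+\tau)^M-1<1/100$. By Markov's inequality, $V<1$ throughout the run with probability at least $99/100$.

Assume this event. The sum of $2^j$ over all alarms is less than $8/(\eta\alpha)$. There are thus fewer than $K$ alarms, and the algorithm does not abort. Since $2^{L-1}\ge8/(\eta\alpha)$, test $L-1$ never raises an alarm, so block $L$ is never updated.

Let $\varrho$ be the average single-copy state in register $0$ of block $L$. From $e<1$ we get $16\cdot2^L\operatorname{tr}\varrho Q<1$. Hence
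$$|\langle E_L(A)\rangle-\operatorname{tr}\rho A|\le\big\|\varrho-|\psi\rangle\langle\psi|\big\|_1\le2\sqrt{\operatorname{tr}\varrho Q}\le\alpha . \tag{4}$$

The estimators $E_j(A)$ act on disjoint blocks and commute. When $a$ is output, the state therefore lies in the joint spectral subspace where $|E_1-a|\le\alpha$ and all $|E_j-E_{j+1}|\le\alpha$. So $|\langle E_L(A)\rangle-a|\le L\alpha$. Together with (4), this gives $|a-\operatorname{tr}\rho A|\le\epsilon$ in every round.

Since $\omega=O(L^2/\epsilon)$ and $K=O(L^2/\epsilon^2)$, the number of copies is
$$L(L+1)n=O\big(L^{9/2}\sqrt s/\epsilon+L^{11/2}/\epsilon^2\big).$$
Appendix B implements the measurements with polynomially many gates and total error $1/100$. ∎

## IV. Optimality of the algorithm

### A. A game with hidden keys

There are $N$ individuals. Individual $i$ has $\ell$ independent uniform *shares* $z_{i1},\dots,z_{i\ell}\in\{\pm1\}^s$. Their entrywise product is its *key* $k_i$. A quantum query at $(i,j)$ returns $z_{ij}$. In round $t$, the analyst announces a *mask* $y_t\in\{-1,0,1\}^N$, and the algorithm must estimate
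$$\mu_t=\frac1N\sum_iy_{ti}k_{it}$$
to within $\epsilon$. Appendices C and D prove the following lemmas.

**Lemma 3.** Let $1\le m\le1/(600\epsilon)$ and $N=\lfloor1/(300m\epsilon^2)\rfloor$. An algorithm makes at most $\ell N/8$ queries, then receives independent uniform masks in $\{\pm1\}^N$ for $m$ fixed rounds, and then makes at most $\ell/(60\epsilon)$ further queries. It estimates all $m$ means to within $\epsilon$ with probability at most $0.6^m$.

**Lemma 4.** Let $\epsilon\le1/48$, $\sqrt s\ge6000/\epsilon$ and $N=\lfloor\sqrt s/(300\epsilon)\rfloor$. There is an analyst who knows the keys and against whom success in all $s$ rounds with probability $9/10$ requires more than $\ell N/8$ queries.

These lemmas show that, for a suitable $N$, the online game requires
$$q=\Omega\big(\ell R(s,\epsilon)\big) \tag{5}$$
queries. If $\sqrt s\ge6000/\epsilon$, this is Lemma 4.

Otherwise, use independent uniform masks and the value of $N$ in Lemma 3 with $m=1$. Some round uses at most $q/s$ queries in expectation. Cut that round off if it exceeds $10q/s$ queries. It still succeeds with probability at least $0.8$. Lemma 3 then gives $q>\ell N/8$ or $q>\ell s/(600\epsilon)$. Since $R=O(\min\{s/\epsilon,1/\epsilon^2\})$ in this range, (5) follows.

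### B. Proofs of Theorems 2 and 3

*Proof of Theorem 2.* If $s\le1/\epsilon$, amplitude estimation with median amplification uses $O(s\log(2s)/\epsilon)$ queries in total [3]. If $s>1/\epsilon$, prepare copies and apply Theorem 1.

For the lower bound, take $\ell=1$. A unitary preparing $N^{-1/2}\sum_i|i\rangle|k_i\rangle$ costs one share query, as does its inverse, and their controlled versions cost at most two. The mean $\mu_t$ is the expectation of the diagonal observable with entry $y_{ti}k_t$ at $|i,k\rangle$. Now apply (5). ∎

A single estimate already needs $\Omega(1/\epsilon^2)$ copies. Together with Theorem 2, this shows that the copy bound in Theorem 1 is optimal up to its logarithmic factor.

*Proof of Theorem 3.* For $s\le1/\epsilon$, use the method of [1]. Computing $v_t(i)$ coherently takes $O(t)$ calls, for a total of $O(s^2\log(2s)/\epsilon)$.

For $s>1/\epsilon$, apply the algorithm of Sec. III to the uniform mixture of particle labels, with $A_t=\operatorname{diag}(v_t(i))$. The copies are random labels and all matrices used by the algorithm are diagonal. The outcome probabilities can therefore be computed from the values $v_t(i)$ at the sampled labels. Each sampled particle is advanced once per step, which takes $\tilde O(sR)$ calls in total.

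*Online lower bound.* Put $\ell=\lfloor s/2\rfloor$ and use keys of length $s-\ell$. Particle $i$ starts at $(i,\mathbf 1)$. Step $j\le\ell$ maps $(i,k)$ to $(i,kz_{ij})$ and has value $0$. Step $\ell+t$ leaves $(i,k)$ unchanged and has value $y_{ti}k_t$. A call can be simulated with two share queries, so (5) gives $\Omega(sR)$.

*Fixed-rule lower bound.* Let $s\le1/\epsilon^2$ and $m=\lceil40\ln(1/\epsilon)\rceil$. If $s<2m$, use the construction above with a single uniform mask. The one-round case of Lemma 3 gives $\Omega(s/\epsilon)$ calls, which is enough.

Otherwise, take $N$ from Lemma 3 and fix independent uniform masks. Group the rounds into $J=\lfloor(s-\ell)/m\rfloor$ stages of $m$ rounds, giving value $0$ to any leftover steps. Modify the rule as follows. A step in stage $w$ returns its value only if the supplied answers for all earlier stages are within $\epsilon$ of their means $\mu_t$. Otherwise it returns $0$. By induction on the stage, a correct output must estimate all these means.

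Put $r=\lfloor\ell/(120\epsilon)\rfloor$, and suppose an algorithm makes $q\le\min\{Jr,\ell N/16\}$ calls. We use the hybrid argument [16] stage by stage, as in [17]. Divide the calls into $J$ consecutive windows of at most $r$ calls each. In the hybrid run, window $w$ uses the rule $\Phi^{(w)}$ in which all stages after $w$ return $0$.

Before window $w$, this run does not depend on the masks of stage $w$. Until the end of that window, it depends on the share bits of stage $w$ only through share queries. The means of earlier stages involve other, independent bits, which a simulator can generate itself. Lemma 3 therefore applies: at any time in window $w$, a given register holds accurate answers for stage $w$ with probability at most $0.6^m$.

The true rule differs from $\Phi^{(w)}$ only on queries containing such answers. So the final states of the two runs are within $2q\cdot0.6^{m/2}$ in root mean square over the instance. The hybrid output is accurate for stage $J$ with probability at most $0.6^m$. Since $q\le\epsilon^{-4}$ and $0.6^{m/2}\le\epsilon^{10}$, the true success probability is at most $(2q+1)^2\,0.6^m<9/10$. A successful algorithm thus needs
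$$q>\min\{Jr,\ell N/16\}=\Omega\big(\min\{s^2/\epsilon,\ s/\epsilon^2\}/m\big)=\Omega(sR/m).\qquad∎$$

## V. Discussion

The lower bounds concern general rules and use particles of $O(s+\log(1/\epsilon))$ bits. They do not exclude faster algorithms for a structured rule such as AOP itself. For $s>1/\epsilon^2$, we have proved a matching bound on update calls only in the online model. All errors are additive, so a relative estimate of a small normalization constant requires a correspondingly smaller $\epsilon$.

Theorem 1 is consistent with the lower bound of [10], because the corrected estimators need not stay close to empirical means. We have not optimized the logarithmic factors or the exponent in the gate count. The saving matters most when copies of the state are the expensive resource.

## VI. Conclusion

We gave a polynomial-size algorithm for adaptive estimation of block-encoded observables whose dimension-free copy complexity is optimal up to powers of $\log(1/\epsilon)$. We also determined the cost under coherent access. For general particle iterations, the recomputation scheme of Pan *et al*. is nearly optimal up to $1/\epsilon$ steps. Beyond that point it is cheaper to keep the samples and correct their bias, and the optimal online cost eventually grows as $s^{3/2}/\epsilon$.

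## Appendix A: The energy of a block

*The map (1).* This is a composition of scattering matrices in the sense of Redheffer [18]. Let $Y,F$ be Hermitian with $\|Y\|\le1$ and $\|F\|\le\nu\le1/2$. The matrix $Y'=\mathcal M_\nu(Y,F)$ is Hermitian, since $Y(I+\gamma FY)^{-1}=(I+\gamma YF)^{-1}Y$. Put
$$S=\gamma\begin{pmatrix}F&I\\I&-F\end{pmatrix},\qquad \|S\|\le\gamma\sqrt{1+\nu^2}\le1-\nu^2/2 .$$
For a vector $u$, let $v=\gamma(I+\gamma FY)^{-1}u$. Then
$$S(u,Yv)=(Y'u,v). \tag{A1}$$
Thus $\|Y'u\|^2+\|v\|^2\le\|u\|^2+\|Yv\|^2$, which gives $\|Y'\|\le1$. Expanding the inverse gives the Riccati step
$$Y'=Y+F-YFY+O(\nu^2) \tag{A2}$$
in operator norm.

*Proof of Lemma 1.* Let $\phi$ be a unit vector, and put $u=\|Q\phi\|$ and $z=\|Z\psi\|\le1$. Splitting $\phi$ along $\psi$ and its complement gives
$$\langle\phi|Z|\phi\rangle-\langle\psi|Z|\psi\rangle\ge-2u^2-2uz\ge-6u^2-z^2/4,$$
$$\|Z\phi\|^2\ge\tfrac12(1-u^2)z^2-u^2\ge\tfrac12z^2-\tfrac32u^2 .$$
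Adding these and $8u^2$ proves the first claim.

By (A2), an update changes $T_i$ by $\lambda(A-Y_iAY_i)+O(2^{-i}\eta^2)$. With our conventions this holds without error for $i=-1$ and $i=L$. Hence
$$2^{i+1}(Z_i'-Z_i)=\lambda g_i+O(2^{-i}\eta^2).$$
Substituting into $h$ gives
$$2^{i+1}\big(h(Z_i')-h(Z_i)\big)=\lambda\big(B_i-\langle\psi|g_i|\psi\rangle\big)+O(2^{-i}\eta^2).$$
Average over each register, sum over $i$, and use $\sum_ig_i=A$. ∎

*Proof of Lemma 2.* Fix one copy in register $i$, and write $h=h(Z_i)$, so that $\|h\|\le11$. The copy contributes $B/n$ to $X$, where $B=\pm B_i$. The operator $X-B/n$ acts on the other copies, so we may restrict to its eigenspace with eigenvalue $u$. Put
$$D_a=f_a(u+B/n)-f_a(u),\qquad \Gamma=\sum_aD_a^2 .$$
From $\sum_af_a^2=1$ we get $2\sum_af_a(u)D_a=-\Gamma$. The change in $h$ on this eigenspace is therefore
$$\Delta=\sum_aD_ahD_a-\tfrac12(\Gamma h+h\Gamma).$$

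Let $\Lambda_u$ be the Lipschitz constant of $(f_a)_a$ on $[u-6/n,u+6/n]$. Then $\Gamma$ is a function of $B$ with $0\preceq\Gamma\preceq\Lambda_u^2B^2/n^2$. For every $\phi$,
$$\langle\phi|\Delta|\phi\rangle\le\frac{\Lambda_u^2}{n^2}\big(11\|B\phi\|^2+6\|B\phi\|\,\|h\phi\|\big).$$
Hence
$$\Delta\preceq14\,\Lambda_u^2\,(B_i^2+h^2)/n^2. \tag{A3}$$
On this eigenspace $\Lambda_u^2\preceq\Lambda(X)^2$. So register $0$ contributes at most $C\Lambda(X)^2/n^2$ to the change in $H$.

For the other registers, put $y_i=\|Y_i\psi\|$ and $z_i=\|Z_i\psi\|$. When $i\ge1$, the form of $g_i$ gives $\|g_i\psi\|\le y_{i-1}+y_i$. This is where the Riccati step is needed: what it leaves over from $A$ has a factor $Y$ on each side. It follows that
$$\|B_i\psi\|\le2(y_{i-1}+y_i+z_i),\qquad \|h(Z_i)\psi\|\le2z_i .$$
Every Hermitian $W$ satisfies $W^2\preceq2\|W\psi\|^2+2\|W\|^2Q$. Thus
$$B_i^2+h(Z_i)^2\preceq C\,(Q+y_{i-1}^2+y_i^2+z_i^2). \tag{A4}$$

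For $0\le i<L$ we have $Y_i=\sum_{r\le i}2^{r+1-i}Z_r$, so
$$2^{i/2}y_i\le2\sum_{r\le i}2^{-(i-r)/2}\,2^{r/2}z_r .$$
Young's convolution inequality gives $\sum_{i\ge0}2^iy_i^2\le47\sum_{i\ge0}2^iz_i^2$. By Lemma 1, the register averages of (A4), summed with weights $2^{i+1}$, are therefore at most $CH$. By (A3), registers $1,\dots,L$ contribute at most $C\|\Lambda\|_\infty^2H/n^2$. ∎

## Appendix B: The gate complexity

We use the following results of [19]. Given block-encodings, one can block-encode sums, products, the inverse of a matrix whose singular values are at least $1/\kappa$, and a degree-$d$ polynomial of a Hermitian contraction, provided the polynomial is bounded by $1/2$ on $[-1,1]$. Oblivious amplitude amplification turns a block-encoding of an isometry with known normalization into that isometry. Each operation reaches error $\delta$ at a cost polynomial in the number of terms, the normalizations, the ancilla count, $\kappa$, $d$ and $1/\delta$. Inverse-polynomial input precision suffices.

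Applying these operations recursively to (1) would take exponential time. We instead write all updates as one linear system. Fix one stored matrix, with successive values $Y^{(0)}=0,Y^{(1)},\dots,Y^{(k)}$, where $1\le k\le K$. Let $S_1,\dots,S_k$ be the matrices in (A1). Starting from $u_k=u$, equation (A1) gives vectors $u_r$ and $w_r=Y^{(r)}u_r$ with
$$(w_r,u_{r-1})=S_r(u_r,w_{r-1}),\qquad w_0=0 .$$

Put $\mathbf S=\bigoplus_rS_r$ and $\mathbf z=\bigoplus_r(w_r,u_{r-1})$. Apart from $u_k$ and $w_0$, every input on the right is an output of a neighbouring equation. Hence $\mathbf z=\mathbf S(\Pi\mathbf z+\iota u)$, where $\Pi$ is a known partial permutation of the $2k$ slots and $\iota$ inserts a vector into the first slot of pair $k$. Therefore
$$Y^{(k)}=\iota^\dagger(I-\mathbf S\Pi)^{-1}\mathbf S\,\iota,\qquad \|(I-\mathbf S\Pi)^{-1}\|\le2/\nu^2 .$$
Here $1/\nu\le2^L/\eta=\operatorname{poly}(1/\epsilon)$. So $Y^{(k)}$ has a block-encoding of polynomial cost and normalization. The algorithm only needs to store the list of alarms.

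Each measured operator $X$ is a sum of polynomially many products of at most four factors, chosen from $A$, $G$ and the $Y_i$. It too has a block-encoding of polynomial cost and normalization. Since $\|X\|\le12(L+1)$, a measurement has $O(L/\alpha)$ possible outcomes. Each $f_a$ is $O(\omega)$-Lipschitz, so Jackson's theorem approximates $f_a/4$, on the interval given by the normalization, to error $\delta$ with polynomial degree.

Applying these polynomials controlled on a uniform superposition of outcomes block-encodes the isometry $\sum_a|a\rangle\otimes f_a(X)$, with a known polynomial normalization. We amplify it and measure $a$. Taking each of the at most $M$ measurements to diamond-norm error $1/(100M)$ changes the success probability by at most $1/100$.

## Appendix C: Proof of Lemma 3

We purify the random input, as in [20]. Each share bit and mask bit becomes a qubit initially in $|+\rangle$, which the algorithm uses only as a computational-basis control. We also defer all measurements. Let $\Psi_0$ be the state when the masks arrive and $\Psi$ the final state.

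Fix one of the $m$ rounds, $t$. Let $\mathsf X_{ij}$ flip bit $t$ of share $(i,j)$, and let $\mathsf K_i$ be multiplication by $y_{ti}k_{it}$. Define
$$\mathsf F_i=\frac1\ell\sum_j\mathsf X_{ij},\qquad \mathsf P_i=\mathrm i\,\mathsf K_i\mathsf F_i,\qquad \mathsf W=e^{\mathrm i\mu_t/(2\epsilon)} .$$
Since $\mathsf K_i$ and $\mathsf F_i$ anticommute, $\mathsf P_i$ is a Hermitian contraction, and
$$\mathsf P_i':=\mathsf W^\dagger\mathsf P_i\mathsf W=\cos\vartheta\,\mathsf P_i+\sin\vartheta\,\mathsf F_i,\qquad \vartheta=\frac1{\epsilon N}\le1 .$$
Put $\mathsf P=\sum_i\mathsf P_i$, $\mathsf P'=\sum_i\mathsf P_i'$ and $\lambda=1/(20\epsilon N)$. If a unitary $U$ does not act on the input qubits of round $t$, then $U\mathsf W=e^{\lambda\mathsf P}U\mathsf We^{-\lambda\mathsf P'}$. Thus
$$|\langle\Psi|U\mathsf W|\Psi\rangle|\le\|e^{\lambda\mathsf P}\Psi\|\,\|e^{-\lambda\mathsf P'}\Psi\|. \tag{C1}$$

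We first bound these norms at $\Psi_0$, where the masks are independent of everything else. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get
$$\mathbb E_{y_{ti}}e^{2\lambda\mathsf P_i}\preceq e^{4\lambda^2},\qquad \mathbb E_{y_{ti}}e^{-2\lambda\mathsf P_i'}\preceq e^{4\lambda^2-2\lambda\sin\vartheta\,\mathsf F_i}.$$
In the Hadamard basis, a query changes at most one share in each component of the state. So $\Psi_0$ lies in the spectral subspace $\sum_i\mathsf F_i\ge3N/4$. Also $N\sin\vartheta\ge0.8/\epsilon$. Taking tensor products over $i$, we find that the product of the two norms at $\Psi_0$ is at most $\exp(4\lambda^2N-0.6\lambda/\epsilon)$.

Later gates other than queries commute with $\mathsf P$ and $\mathsf P'$. A query is a direct sum, over its index register, of unitaries $O_{ij}$. The only term of $\mathsf P$ that fails to commute with $O_{ij}$ is the one containing $\mathsf X_{ij}$. Thus $\|[\mathsf P_i,O_{ij}]\|\le2/\ell$, and differentiating in $\lambda$ gives
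$$\|e^{\lambda\mathsf P}O_{ij}e^{-\lambda\mathsf P}\|=\|e^{\lambda\mathsf P_i}O_{ij}e^{-\lambda\mathsf P_i}\|\le1+2\lambda e^{2\lambda}/\ell\le e^{6\lambda/\ell}.$$
The same bound holds for $-\mathsf P'$, since $\mathsf W$ commutes with queries. The further queries thus multiply the product of norms by at most $e^{0.2\lambda/\epsilon}$. So (C1) is at most
$$\exp(4\lambda^2N-0.4\lambda/\epsilon)=e^{-1/(100\epsilon^2N)}\le e^{-3m}.$$

Finally, expand $\prod_t\cos^2((\mu_t-a_t)/(4\epsilon))$ over the $m$ rounds in exponentials. The coefficients are nonnegative and sum to one, and the constant term is $2^{-m}$. The expectation of every other exponential has the form in (C1) for some $t$, or is the complex conjugate of such an expression. The product therefore has expectation at most $2^{-m}+e^{-3m}\le0.55^m$. On success it is at least $\cos^{2m}(1/4)\ge0.93^m$. Markov's inequality bounds the success probability by $0.6^m$. ∎

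## Appendix D: Proof of Lemma 4

The analyst uses interactive fingerprinting with one-time pads [11], and we analyze the score by integration by parts as in [21]. The additional step is to bound a quantum algorithm by strategies that know only a few keys.

*The analyst.* Every individual starts active, with score zero. In round $t$, draw $p_t$ uniformly from $[-1,1]$. For each active $i$, independently draw $x_{ti}\in\{\pm1\}$ with mean $p_t$, and set $y_{ti}=x_{ti}k_{it}$. For the other individuals set $y_{ti}=0$.

Let $\nu_t$ be the active fraction, and let $\varphi(u)$ be $u/(2\epsilon)$ clipped to $[-1,1]$. After receiving $a_t$, add
$$\varphi(a_t-\nu_tp_t)(x_{ti}-p_t)$$
to each active score. Remove individuals whose scores reach $10\sqrt s$. Once at least $N/2$ have been removed, use zero masks and freeze all scores. Let $\mathcal B$ be the event that this happens by the end.

*Accuracy implies $\Pr[\mathcal B]>1/10$.* Condition on the keys and the past. Given $x_t$, the answer is independent of $p_t$. The likelihood $w_p(x)=\prod_i(1+px_i)/2$ satisfies
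$$(1-p^2)\,\partial_pw_p=w_p\sum_i(x_i-p).$$
Integrating by parts, the expected total score added in an unfrozen round is
$$\mathbb E\big[\nu_t(1-p_t^2)\varphi'(a_t-\nu_tp_t)+2p_t\varphi(a_t-\nu_tp_t)\big]\ge\frac1{4\epsilon}\mathbb E\big[(1-p_t^2)\mathbf 1_{|a_t-\nu_tp_t|<2\epsilon}\big]-2 .$$
In such a round, Chebyshev's inequality gives $\Pr[|\mu_t-\nu_tp_t|\ge\epsilon]\le1/(N\epsilon^2)\le1/10$. Also $\mathbb E(1-p_t^2)=2/3$.

Suppose the algorithm succeeds with probability at least $9/10$ and $\Pr[\mathcal B]\le1/10$. Averaging over the keys and the past, each round adds an expected score of at least
$$\frac{2/3-3/10}{4\epsilon}-2\ge\frac1{24\epsilon}.$$
But every final score is at most $10\sqrt s+2\le12\sqrt s$. The total is therefore at most $12N\sqrt s\le s/(25\epsilon)$, a contradiction.

*A strategy that knows few keys.* Consider an online strategy that depends only on the keys in a fixed set $T$, with $|T|\le N/4$. For $i\notin T$, the fresh bit $k_{it}$ hides $x_{ti}$. Conditional on the past and on $p_t,y_t,a_t$, the active bits outside $T$ are thus independent with mean $p_t$.

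Fix a set $I$ of $\lceil N/4\rceil$ individuals outside $T$. Their total score is a sum of at most $s|I|$ martingale differences, each confined to an interval of length $2$. By the Azuma–Hoeffding inequality, all of $I$ is removed with probability at most $e^{-50|I|}\le e^{-12N}$. On $\mathcal B$, some such set is removed. For this strategy, therefore,
$$\Pr[\mathcal B]\le2^Ne^{-12N}. \tag{D1}$$

*A quantum algorithm.* Suppose it makes $q\le\ell N/8$ queries. For fixed sequences $y$ and $a$, let $\pi(a\mid y,k)$ be its probability of answering $a$ when fed $y$, averaged over shares with keys $k$.

By the polynomial method [22], the probability before averaging is a sum of functions of at most $2q$ shares each. Any proper subset of an individual's shares is independent of its key. So $\pi$ is a sum of functions of at most $2q/\ell\le N/4$ keys each.

Let $k^T$ agree with $k$ on $T$ and equal $\mathbf 1$ elsewhere. Inclusion–exclusion and $\pi\ge0$ give
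$$\pi(a\mid y,k)=\sum_{|U|\le N/4}\ \sum_{T\subseteq U}(-1)^{|U\setminus T|}\pi(a\mid y,k^T)\le2^N\sum_{|T|\le N/4}\pi(a\mid y,k^T).$$
Each term on the right describes an online strategy that knows only the keys in $T$.

The probability density of a complete record of the game is $\pi(a\mid y,k)$ times a nonnegative factor that does not depend on the algorithm. Integrating over the records in $\mathcal B$ and applying (D1), we obtain $\Pr[\mathcal B]\le8^Ne^{-12N}<1/10$. The algorithm therefore cannot succeed with probability $9/10$. ∎

## References

[1] S.-J. Pan, L.-C. Wan, H.-L. Liu, Q.-L. Wang, S.-J. Qin, Q.-Y. Wen and F. Gao, An improved quantum algorithm for A-optimal projection, arXiv:2006.05745.

[2] B. Duan, J. Yuan, J. Xu and D. Li, Phys. Rev. A 99, 032311 (2019).

[3] G. Brassard, P. Høyer, M. Mosca and A. Tapp, Contemp. Math. 305, 53 (2002).

[4] W. J. Huggins *et al*., Phys. Rev. Lett. 129, 240501 (2022).

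[5] F. G. Jeronimo, Q. Huang and L. Liu, arXiv:2608.06345; S. Grewal, A. Pelecanos, J. Spilecki, E. Tang and J. Wright, arXiv:2610.06781.

[6] S. Aaronson and G. N. Rothblum, Gentle measurement of quantum states and differential privacy, STOC 2019.

[7] S. Chen, R. O'Donnell, A. Pelecanos and J. Wright, Online shadow tomography matching the classical bounds, arXiv:2607.29686.

[8] C. Dwork *et al*., Preserving statistical validity in adaptive data analysis, STOC 2015.

[9] R. Bassily *et al*., Algorithmic stability for adaptive data analysis, STOC 2016.

[10] K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman, The limits of post-selection generalization, NeurIPS 2018.

[11] M. Hardt and J. Ullman, FOCS 2014; T. Steinke and J. Ullman, Interactive fingerprinting codes and the hardness of preventing false discovery, COLT 2015.

[12] E. Cohen and U. Stemmer, arXiv:2610.25008.

[13] E. Gribelyuk, H. Lin, X. Lyu, M. Majid, D. P. Woodruff, H. Yu and S. Zhou, arXiv:2611.08699.

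[14] J. Huang, L. Lewis, H.-Y. Huang and J. Preskill, arXiv:2410.15501.

[15] P. Pickl, Lett. Math. Phys. 97, 151 (2011).

[16] C. H. Bennett, E. Bernstein, G. Brassard and U. Vazirani, SIAM J. Comput. 26, 1510 (1997).

[17] A. Garg, R. Kothari, P. Netrapalli and S. Sherif, No quantum speedup over gradient descent for non-smooth convex optimization, ITCS 2021.

[18] R. M. Redheffer, On a certain linear fractional transformation, J. Math. and Phys. 39, 269 (1960).

[19] A. Gilyén, Y. Su, G. H. Low and N. Wiebe, STOC 2019, arXiv:1806.01838.

[20] M. Zhandry, How to record quantum queries, and applications to quantum indifferentiability, CRYPTO 2019.

[21] M. Bun, T. Steinke and J. Ullman, Make up your mind: the price of online queries in differential privacy, SODA 2017.

[22] R. Beals, H. Buhrman, R. Cleve, M. Mosca and R. de Wolf, J. ACM 48, 778 (2001).
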